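# Random Probes: One Double Count Proves the Bottleneck Theorem for Stacked Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked Sparse Autoencoder (SAE) passes sparse codes through a second, sparser bottleneck. Zhao et al. showed that, under an explicit capacity inequality, no such bottleneck with a Lipschitz decoder can reconstruct all sparse codes. Their proof constructs a packing, transfers it through the encoder, and bounds the packing number of the bottleneck. In this paper, we prove the same theorem, with the same hypotheses and constants, by one double count: decode a random bottleneck vector and count the inputs near the output. The proof uses no packing and no auxiliary lemma. The same count identifies the asymptotically optimal reconstruction error. We also derive the companion theorem on Matryoshka SAEs from a single identity.

## 1 Introduction

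Sparse Autoencoders (SAEs) express the activations of a neural network as sparse combinations of learned directions [2]. A natural way to look for higher-level concepts is to stack two of them, so that the second compresses the codes of the first. To motivate their SAE++ architecture, Zhao et al. [1] proved that this design has limited capacity. Their main impossibility result (Theorem 4.1 of [1], stated in full in Appendix B.1 there) gives an inequality under which uniform reconstruction cannot hold.

Their proof rests on three lemmas. One selects a large separated family of codes by greedy deletion. Another shows that the encoder keeps this family separated. The third bounds the size of any separated family in the bottleneck.

We show that no family needs to be selected. **The key observation** is that the decoder can be run on a random input, which we call a *probe*. Every reconstructible code has a definite chance of being near the output, while no output is near many equal-amplitude codes. Comparing these two facts gives exactly the inequality of [1]. The paper contains:

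- A proof of the full stacked-SAE theorem by one double count (Theorem 4.1, proved in Appendix B.1).
- As a by-product, the sharp error threshold for fixed sparsities and large width (Proposition 4.2).
- A short proof of the shared-prefix theorem of [1], with one assumption shown to be automatic (Theorem 4.3).

## 2 Related Work

**Hierarchical SAEs.** Matryoshka SAEs [3] obtain a hierarchy from nested prefixes of one dictionary, and SAE++ [1] obtains one by encoding decoder columns. The statements of Theorems 4.1 and 4.3 are due to [1], whose proofs are the only earlier ones we know. We keep their equal-amplitude test vectors and their count of nearby supports. In contrast to [1], we use all the test vectors at once.

**Lower Bounds for Lipschitz Decoders.** Cohen et al. [4] and Petrova and Wojtaszczyk [5] bound the accuracy of Lipschitz parametrizations through entropy numbers. That approach pushes a net of the latent ball through the decoder [5, Lemma 3.1], so it needs a net and a bound on its size. A random probe needs neither. For the construction in Proposition 4.2(b), we borrow the polygonal curve through a net from [5, Lemma 2.6].

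**Counting without Packings.** Averaging the number of codewords in a randomly centered ball is the classical volume argument of list decoding; see [6, 7] for the Hamming and Euclidean settings. Converses for lossy compression likewise bound the mass of one distortion ball [8]. Closest in purpose is the distance-based Fano inequality of Duchi and Wainwright [9], which replaces packings by neighborhood counts, including for sparse vectors. The averaging principle is therefore not ours. Our contribution is to apply it inside the bottleneck, where it yields the exact constants of [1] without any information inequality.

## 3 Methodology

### 3.1 Preliminary: Stacked SAEs

Write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and

$$\mathcal S_{n,k}(B)=\{\mathbf z\in\mathbb R^n:\ \|\mathbf z\|_0\le k,\ \|\mathbf z\|\le B\}.$$

Fix integers $0\le k_2<k_1\le n$ and $m\ge k_2$, and reals $B,L_h>0$ and $R,\varepsilon\ge0$. The second stage of a stacked SAE is a pair of maps $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^m\to\mathbb R^n$. The requirements considered in [1] are:

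- **(A1)** $\|h(g(\mathbf z))-\mathbf z\|\le\varepsilon$ for all $\mathbf z\in\mathcal S_{n,k_1}(B)$.
- **(A2)** $g(\mathbf z)\in\mathcal S_{m,k_2}(R)$ for all $\mathbf z\in\mathcal S_{n,k_1}(B)$.
- **(A3)** $h$ is $L_h$-Lipschitz.

### 3.2 From Packings to Probes

**Flat Codes.** A *support* is a $k_1$-element set $S\subseteq[n]$. Its *flat code* is $\mathbf z_S=(B/\sqrt{k_1})\mathbf 1_S$, which lies in $\mathcal S_{n,k_1}(B)$. Two flat codes differ in $2|S\setminus T|$ coordinates, so

$$\|\mathbf z_S-\mathbf z_T\|^2=\frac{2B^2}{k_1}\,|S\setminus T|. \tag{1}$$

A support $T$ with $|S\setminus T|=i$ arises from $S$ by removing $i$ indices and adding $i$ others. For each $S$, the number of supports $T$ with $|S\setminus T|<k_1/8$ is therefore

$$V=\sum_{0\le i<k_1/8}\binom{k_1}{i}\binom{n-k_1}{i}. \tag{2}$$

This is the quantity $V_{n,k_1}(\lceil k_1/8\rceil-1)$ of [1].

**Random Probe.** Given $\delta>0$, choose a $k_2$-element set $J\subseteq[m]$ uniformly at random. Then choose $\mathbf u$ uniformly from the ball of radius $R+\delta$ about the origin in the coordinate subspace $\mathbb R^J$. We call $\mathbf u$ a *$\delta$-probe*. (If $k_2=0$, then $\mathbf u=\mathbf 0$.)

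### 3.3 Discussion and Insight: Overlaps Need Only Be Counted

Picture a small ball around each encoded point $g(\mathbf z_S)$. The packing proof discards supports until these balls are disjoint, and it loses a factor $V$ in doing so. Disjointness is unnecessary, because expectations add whether or not events overlap. It is enough that no point lies in more than $V$ of the balls.

## 4 Theoretical Analysis

This section states the results. **Complete proofs are in Appendix B**, and they rely on no result of [1].

### 4.1 The Capacity of a Sparse Bottleneck

**Theorem 4.1 (Failure of Stacked SAEs [1]).** *If $\varepsilon\le B/8$ and*

$$\binom m{k_2}\left(1+\frac{8RL_h}{B}\right)^{k_2}<\frac1V\binom n{k_1}, \tag{3}$$

*then no pair $(g,h)$ satisfies (A1)–(A3). For $k_1=6$ and $k_2=2$, inequality (3) holds for all sufficiently large $n$, provided $m<n$ and $RL_h/B$ stays bounded.*

Taking logarithms in (3) gives exactly the capacity condition in Eq. (14) of [1].

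**The Same Count Is Asymptotically Sharp.** Changing the radius in the proof locates the optimal error. This extension is not needed for Theorem 4.1.

**Proposition 4.2 (Error Threshold).** *Fix $1\le k_2<k_1$, $B$ and $\varepsilon$, and put $\varepsilon_*=B\sqrt{1-k_2/k_1}$.*

*(a) If $\varepsilon<\varepsilon_*$, then for every $C>0$ and all sufficiently large $n$, no pair with $m\le n$ and $RL_h/B\le C$ satisfies (A1)–(A3).*

*(b) If $\varepsilon>\varepsilon_*$, then there is a $C$ such that, for every $n\ge2k_1$, some pair with $m=\lceil n/2\rceil$ and $RL_h/B\le C$ satisfies (A1)–(A3).*

At $\varepsilon=B/8$, part (a) excludes every $k_2<63k_1/64$. The asymptotic range obtained in [1] is $k_2\le7k_1/8$.

### 4.2 Prefix Reuse in Matryoshka SAEs

**The Linear Model.** We use the setting of [1, Appendix B.2]. Let $1\le m_1<\dots<m_L$, and let $\mathbf d_1,\dots,\mathbf d_{m_L}\in\mathbb R^d$ be orthonormal. Prefix $t$ spans $U_t=\operatorname{span}\{\mathbf d_1,\dots,\mathbf d_{m_t}\}$ and has a target subspace $\mathcal M_t$ of dimension $m_t$. Position $p$ belongs to $C(p)=|\{t:m_t\ge p\}|$ prefixes. For subspaces $U$ and $M$ with orthogonal projectors $P_U$ and $P_M$, write $\Delta(U,M)=\|P_U-P_M\|_F^2$.

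**Nuisance Directions and Repairs.** Suppose the columns at distinct positions $p_1,\dots,p_q$ are orthogonal to every $\mathcal M_t$. For $m_t\ge p_i$, form $\widetilde U_{i,t}$ from $U_t$ by replacing $\mathbf d_{p_i}$ with a unit vector of $\mathcal M_t$ orthogonal to the other columns of the prefix. The existence of this vector is assumed in [1]. It is automatic, since only $m_t-1$ homogeneous linear conditions are imposed on an $m_t$-dimensional space.

**Semantic Errors.** Define

$$\mathcal E^{\rm tot}_{\rm MSAE}=\sum_{t=1}^L\Delta(U_t,\mathcal M_t),\qquad
\overline{\mathcal E}_{\rm MSAE}=\sum_{i=1}^q\frac1{C(p_i)}\sum_{t:\,m_t\ge p_i}\Big(\Delta(U_t,\mathcal M_t)-\Delta(\widetilde U_{i,t},\mathcal M_t)\Big).$$

In SAE++, atom $j$ has an assigned parent line $\widehat{\mathcal P}_j$ and an ideal parent line $\mathcal P_{c(j)}$. For a set $\mathcal B$ of atoms, put $\overline{\mathcal E}_{\rm SAE++}(\mathcal B)=\sum_{j\in\mathcal B}\Delta(\widehat{\mathcal P}_j,\mathcal P_{c(j)})$.

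**Theorem 4.3 (Amplification by Prefix Reuse [1]).** *In this setting, whenever $|\mathcal B|\le q$,*

$$\mathcal E^{\rm tot}_{\rm MSAE}\ge2\sum_{i=1}^qC(p_i),\qquad
\overline{\mathcal E}_{\rm SAE++}(\mathcal B)\le2q=\overline{\mathcal E}_{\rm MSAE}.$$

## 5 Conclusion

The capacity bound for stacked SAEs follows from two estimates of one quantity, the expected number of flat codes near a decoded random vector. This removes the greedy construction, the transfer of separation, and the packing-number bound. It also leads to the sharp asymptotic error $B\sqrt{1-k_2/k_1}$. Appendix A describes the scope of these results.

## A Limitations

**Scope of the Models.** As in [1], the bottleneck results concern reconstruction of all sparse codes, and the prefix result concerns an orthonormal linear model. Neither describes training on a particular dataset.

**Scope of the Threshold.** Proposition 4.2 keeps the sparsities fixed and does not address $\varepsilon=\varepsilon_*$. The decoder in part (b) is nonlinear, which (A3) permits.

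## B Proofs

### B.1 Proof of Theorem 4.1

Suppose $(g,h)$ satisfies (A1)–(A3). Let $\mathbf u$ be a $\delta$-probe with $\delta=B/(8L_h)$. Say that $\mathbf u$ *catches* a support $S$ if $\|h(\mathbf u)-\mathbf z_S\|<B/4$.

**Each support is caught with probability at least $p=\binom m{k_2}^{-1}(1+R/\delta)^{-k_2}$.** By (A2), we have $g(\mathbf z_S)\in\mathbb R^J$ with probability at least $1/\binom m{k_2}$. In that case the open $\delta$-ball about $g(\mathbf z_S)$ in $\mathbb R^J$ lies inside the ball from which $\mathbf u$ is drawn, and fills a fraction $(\delta/(R+\delta))^{k_2}$ of it. Every $\mathbf u$ in the small ball satisfies $\|h(\mathbf u)-\mathbf z_S\|<L_h\delta+\varepsilon\le B/4$, by (A3) and (A1).

**No probe catches more than $V$ supports.** If $\mathbf u$ catches $S$, then every $T$ it catches has $\|\mathbf z_S-\mathbf z_T\|<B/2$. By (1) this means $|S\setminus T|<k_1/8$, and by (2) there are $V$ such $T$.

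The expected number of supports caught is thus at least $p\binom n{k_1}$ and at most $V$. Since $R/\delta=8RL_h/B$, this contradicts (3).

For $k_1=6$ and $k_2=2$ we have $V=1$. With $m<n$ and $RL_h/B$ bounded, the left side of (3) is $O(n^2)$ and the right side is $\binom n6$, so (3) holds for large $n$. ∎

### B.2 Proof of Proposition 4.2

**(a)** Put $a=B/\sqrt{k_1}$ and $j=k_1-k_2$, so that $\varepsilon_*=a\sqrt j$. Fix $\tau\in(0,a)$ such that $\rho=(a-\tau)\sqrt j$ exceeds $\varepsilon$. Suppose a pair exists. Take a $\delta$-probe with $\delta=(\rho-\varepsilon)/L_h$, and define catching with radius $\rho$ in place of $B/4$. As in B.1, each support is caught with probability at least

$$\binom m{k_2}^{-1}\left(1+\frac R\delta\right)^{-k_2}\ge n^{-k_2}\left(1+\frac{CB}{\rho-\varepsilon}\right)^{-k_2}.$$

Suppose $\mathbf u$ catches $S$, and let $\mathbf y=h(\mathbf u)$. Then $\|\mathbf y\|\le B+\rho\le2B$, so the set $H=\{i:y_i>\tau\}$ has at most $4B^2/\tau^2$ elements. Each index in $S\setminus H$ contributes at least $(a-\tau)^2$ to $\|\mathbf y-\mathbf z_S\|^2$, which is less than $j(a-\tau)^2$. Hence $|S\setminus H|\le j-1$.

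Since $H$ depends only on $\mathbf u$, a probe catches at most $2^{4B^2/\tau^2}(n+1)^{j-1}$ supports. Taking expectations gives $\binom n{k_1}=O(n^{k_2+j-1})=O(n^{k_1-1})$, which is false for large $n$.

**(b)** Put $\eta=(\varepsilon-\varepsilon_*)/\sqrt{k_2}$. Choose an $\eta$-net $\mathbf v_0=\mathbf 0,\mathbf v_1,\dots,\mathbf v_N$ of distinct points in the disc of radius $B$ about the origin of $\mathbb R^2$. Let $\phi:\mathbb R\to\mathbb R^2$ interpolate the values $\phi(i)=\mathbf v_i$ linearly, and extend it by constants beyond $0$ and $N$. Define

$$h(\mathbf u)=(\phi(u_1),\dots,\phi(u_m)),$$

dropping the last coordinate if $n$ is odd. Both $\phi$ and $h$ are $2B$-Lipschitz.

To encode $\mathbf z\in\mathcal S_{n,k_1}(B)$, keep its $k_2$ entries of largest absolute value and set the others to zero. This removes at most a fraction $1-k_2/k_1$ of $\|\mathbf z\|^2$, so it moves $\mathbf z$ by at most $\varepsilon_*$. Split the result into $m$ consecutive pairs, padding with a zero if $n$ is odd. Let $g(\mathbf z)$ list, for each pair, the index of a nearest net point.

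Zero pairs get index $0$ and are decoded exactly. At most $k_2$ pairs are nonzero. Thus (A2) holds with $R=N\sqrt{k_2}$, and the total error is at most $\varepsilon_*+\eta\sqrt{k_2}=\varepsilon$. Finally, $RL_h/B=2N\sqrt{k_2}$ does not depend on $n$. ∎

**Remark B.1 (Packings of Flat Codes Do Not Reach the Threshold).** Take $k_1=32$, $k_2=31$, $\varepsilon=B/8$ and $m=n-1$, a case covered by part (a). The separation argument of [1] needs codes more than $2\varepsilon$ apart. By (1), no two such flat codes share 31 indices, so there are at most $\binom n{31}/32$ of them. For $n>32$ this is smaller than $\binom m{k_2}$. The packing comparison therefore gives no contradiction, however the flat codes are selected.

### B.3 Proof of Theorem 4.3

Let $U$ have orthonormal basis $\mathbf b_1,\dots,\mathbf b_r$, and let $\dim M=r$. Expanding the square and using $P_U=\sum_s\mathbf b_s\mathbf b_s^\top$ gives

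$$\Delta(U,M)=2r-2\operatorname{Tr}(P_UP_M)=\sum_{s=1}^r2\big(1-\|P_M\mathbf b_s\|^2\big). \tag{4}$$

The first equality is the standard identity also used in [1]. The second splits the error by column. Each summand lies in $[0,2]$. It equals $2$ if $\mathbf b_s\perp M$ and $0$ if $\mathbf b_s\in M$. The three claims follow:

- Column $\mathbf d_{p_i}$ contributes $2$ in each of its $C(p_i)$ prefixes, so $\mathcal E^{\rm tot}_{\rm MSAE}\ge2\sum_iC(p_i)$.
- A repair changes one summand from $2$ to $0$ and leaves the others unchanged, so $\overline{\mathcal E}_{\rm MSAE}=2q$.
- For two lines, (4) has one summand, so $\overline{\mathcal E}_{\rm SAE++}(\mathcal B)\le2|\mathcal B|\le2q$. ∎
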